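# Sharp Limits for the Calibrated Bayesian Criterion for Cluster Stability

Claude

*Autonomous unpublished manuscript*

**Abstract:** Koepke and Clarke measure the stability of a clustering by the probability $Q$ that a point keeps its nearest center when its $K$ point-to-cluster distances are multiplied by IID draws from a prior. They choose $K$ by estimating $\log(Q/B)$, where the baseline $B$ is the same probability for resampled distances. We determine how large this score can be over all data and all continuous priors. For $K=2$ the ceiling on $Q/B$ is exactly $4/3$. As $K\to\infty$, the least baseline compatible with $Q\ge1-\epsilon$ is asymptotic, uniformly in $\epsilon$, to $\int_\epsilon^\infty(1-e^{-Kt^2})/(Kt^2)\,dt$. So perfectly stable clusterings reach only $Q/B\sim\sqrt{K/\pi}$, while the overall ceiling, asymptotically $K/4$, can be approached only if $Q\to1/2$. Optimal $K$-means clusterings of a high-dimensional mixture of two well-separated normals asymptotically attain both $4/3$ and $K/4$. On this mixture the procedure overestimates $K$ with probability tending to one as the dimension grows. This holds for any fixed prior if the candidates run from 2 to at least 5, and for a prior tuned by total score over any fixed family if they run to at least 7.

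**Keywords:** clustering; stability; bootstrap baseline; decoupling; inconsistency

## 1. CALIBRATING CLUSTER STABILITY

A raw measure of cluster quality usually drifts with the number of clusters $K$, whether or not the data have any structure. It is therefore common to compare it with a baseline before choosing $K$. However, the baseline also depends on $K$ and on the data, and it can introduce a preference of its own.

One way to obtain a baseline is to simulate data without clusters, as in the gap statistic [1]. A second way, used with resampling-based stability, is to assign labels at random, see refs. 2 and 3. The limits of resampling-based stability have been studied closely. In large samples it reflects whether the clustering objective has a unique optimum, rather than whether $K$ is right [4].

A third way is due to Koepke and Clarke [5], see also ref. 6. It uses only the $n\times K$ matrix of point-to-cluster distances. Each distance is multiplied by an independent draw $\Lambda_k$ from a *prior*, which here means any atomless distribution on $(0,\infty)$. Write $\xi_k=\log\Lambda_k$ and let $F$ be its distribution function. If a row of log distances $\ell=(\ell_1,\dots,\ell_K)$ has a smallest entry at $k_0$, its pointwise stability is

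$$\mathrm{PW}(\ell)=P(\ell_{k_0}+\xi_{k_0}\le \ell_k+\xi_k\ \text{ for all }k).$$

This is symmetric in the entries and lies in $[1/K,1]$.

Let $L$ be a random row, drawn from a data set or a population. Let $L^*$ have $K$ IID entries from the *pooled distribution*, the law of a uniformly chosen entry of $L$. Set

$$Q=E\,\mathrm{PW}(L),\qquad B=E\,\mathrm{PW}(L^*),\qquad S=\log(Q/B).\tag{1}$$

For a data set, $Q$ is the average pointwise stability APW of ref. 5, and $B$ is the mean of its bootstrap baseline.

The theorems of ref. 5 concern $Q$. They show that its empirical maximizer converges, and that the true clustering maximizes it in the limit as the components of a mixture concentrate. The recommended procedure, however, uses $S$. Section 5 of ref. 5 infers that this procedure is consistent too, and Section 6.2 raises the possibility of improving it by a wider search over priors. We know of no earlier bound on $Q/B$ better than the trivial bound $K$.

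Here we find the limit of any such search. First, for two clusters we give the exact lower bound on $B$ in terms of $Q$. Second, for large $K$ we give the asymptotically exact lower bound, uniformly over all levels of stability. It shows that the highest scores go to clusterings with stability near one half. Third, we show that this preference makes the procedure inconsistent on a normal mixture for which $Q$ alone gives the right answer.

The comparison of $Q$ with $B$ is a decoupling problem. The closest results we know compare the expected maximum of a nonnegative vector with that of its independent version, where the sharp constant is $e/(e-1)$, see refs. 7 and 8. We borrow their level-set calculation, but $\mathrm{PW}$ is not monotone in the entries and no constant bound holds. For $K=2$ we also use a form of the 123 theorem of Alon and Yuster [9].

In Section 2 we describe the effect in a simple case. In Section 3 we give the bounds, and in Section 4 we apply them to the choice of $K$. Section 5 states what remains open. The longer proofs are in the appendices.

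## 2. GEOMETRIC MOTIVATION

Suppose every log distance is either 0 ("near") or 1 ("far"), and $\xi$ is uniform on $(0,1)$. A row with $j\ge1$ near entries has stability $1/j$, and a row with none has stability $1/K$. If a fraction $q$ of all entries are near and $Y\sim\mathrm{Bin}(K,q)$, the baseline is

$$\bar B(K,q)=E\Big[\frac1Y;\,Y\ge1\Big]+\frac{P(Y=0)}K\le\frac1{(K+1)q}+\frac3{(K+1)(K+2)q^2}.\tag{2}$$

The bound follows from $1/j\le 1/(j+1)+3/\{(j+1)(j+2)\}$ for $j\ge1$.

If each point is near exactly one center, then $Q=1$ and $q=1/K$. A baseline row has exactly one near entry with probability at least $1/e$, so $Q/B\le e$.

Now let a fraction $\epsilon$ of the points be near every center. These points are as unstable as possible, and $Q$ falls to about $1-\epsilon$. But they also put about $\epsilon K$ tied entries into every baseline row, so

$$Q\ge1-\epsilon,\qquad B\le\frac{1+o(1)}{K\epsilon}\quad\text{as }K\epsilon\to\infty.\tag{3}$$

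Thus, spoiling half of the points raises $Q/B$ from a constant to about $K/4$.

We allow arbitrary laws for $L$, but restricting to Euclidean distances would not change our bounds. The extremal rows below take finitely many values, and their probabilities can be approximated by rationals. Shifting $L$, or rescaling $L$ and $\xi$ together, leaves Eq. (1) unchanged, so we may take all distances $d_k$ close to $\sqrt2$. Then a unit vector in $\mathbb R^{K+1}$ with coordinates $1-d_k^2/2$, $k\le K$, is at distance $d_k$ from the basis vector $e_k$.

We use two conventions. A zero distance is read as the limit of a common small positive value. Also, a baseline row is assigned to its smallest entry, a point that ref. 5 leaves implicit. If its label were independent of its entries, the baseline would be $1/K$ for all data and all priors.

## 3. THEORY FOR THE BASELINE

### 3.1. Two Clusters

**THEOREM 1:** Let $K=2$. For every law of $L$ and every prior,

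$$B\ge\frac14+\frac Q2,\qquad\text{and hence}\qquad \frac QB\le\frac43.$$

The first inequality is an equality, for every prior, when $L$ is constant. The second is an equality when, in addition, $Q=1$.

*Remark:* No assumption is made on the shape of the prior. What takes its place is the next lemma. The case $s=t$ is the non-strict 123 theorem [9]; see ref. 10 for extensions. We do not claim the lemma as new, and prove it for completeness.

**LEMMA 1:** Let $\xi,\xi'$ be IID and $g(t)=P(|\xi-\xi'|\le t)$. Then $g(s+t)\le g(s)+2g(t)$ for all $s,t\ge0$.

*Proof:* Let $I=(s,s+t]$ and $\mathcal E=\{\xi-\xi'\in I\}$, so that $g(s+t)-g(s)=2P(\mathcal E)$. Put

$$a(x)=P(x-\xi'\in I),\qquad a'(y)=P(\xi-y\in I),\qquad m(x)=P(|\xi-x|\le t).$$

On $\mathcal E$, both $a(\xi)$ and $a'(\xi')$ are almost surely positive. If $x-y\in I$, then $a'(y)\le m(x)$ and $a(x)\le m(y)$. Since $P(\mathcal E\mid\xi)=a(\xi)$,

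$$g(t)=E\,m(\xi)\ge E\Big[\frac{m(\xi)}{a(\xi)};\mathcal E\Big]\ge E\Big[\frac{a'(\xi')}{a(\xi)};\mathcal E\Big].$$

Conditioning on $\xi'$ instead gives the same bound with the ratio inverted. Adding the two and using $x+1/x\ge2$ gives $g(t)\ge P(\mathcal E)$. ■

*Proof of Theorem 1:* Observe that $2\,\mathrm{PW}(\ell_1,\ell_2)-1=g(|\ell_1-\ell_2|)$. Take four real numbers with consecutive gaps $u,v,w$. They can be split into two pairs in three ways, and summing $g$ over the two pairs gives

$$\Pi_1=g(u)+g(w),\quad \Pi_2=g(u+v)+g(v+w),\quad \Pi_3=g(v)+g(u+v+w).$$

Monotonicity gives $\Pi_1\le\Pi_2$. Monotonicity and Lemma 1 give

$$\Pi_2-\Pi_3\le g(u+v)-g(v)\le2g(u),\qquad \Pi_3-\Pi_2\le g(u+v+w)-g(v+w)\le 2g(u).$$

The same bounds hold with $u$ and $w$ interchanged, so $|\Pi_2-\Pi_3|\le\Pi_1$. Therefore each $\Pi_i$ is at most the sum of the other two.

Apply this to the entries of two independent rows $L,L'$. The pairing by rows has expectation $2(2Q-1)$. The other two pairings together contain all four pairs $\{L_i,L'_j\}$, so their sum has expectation $4(2B-1)$. Hence $2Q-1\le2(2B-1)$, and $Q/B\le4Q/(1+2Q)\le4/3$.

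For a constant row, $g(0)=0$ gives $2B-1=(2Q-1)/2$. ■

### 3.2. The Smallest Baseline for General K

For $\epsilon\in[0,1]$, let $b_K(\epsilon)$ be the infimum of $B$ over all laws of $L$ and all priors with $Q\ge1-\epsilon$. Define

$$\beta_K(\epsilon)=\int_\epsilon^\infty\frac{1-e^{-Kt^2}}{Kt^2}\,dt=\frac{1-e^{-K\epsilon^2}}{K\epsilon}+2\int_\epsilon^\infty e^{-Kt^2}dt,\tag{4}$$

where the second form follows by integrating by parts and its first term is zero at $\epsilon=0$.

**THEOREM 2:** As $K\to\infty$,

$$\sup_{0\le\epsilon\le1}\Big|\frac{b_K(\epsilon)}{\beta_K(\epsilon)}-1\Big|\to0.$$

*Remark:* When $\epsilon\sqrt K\to\infty$, we have $\beta_K(\epsilon)\sim1/(K\epsilon)$, so the example of Section 2 is asymptotically optimal. At the other end, $\beta_K(0)=\sqrt{\pi/K}$. For $\epsilon=O(K^{-1/2})$, our matching construction uses rows and a prior that are spread over many scales.

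*Proof:* The lower bound compares, at each level, the number of perturbed baseline entries below that level with the probability that the nearest entry falls below it. Appendix A gives this argument and the construction. ■

Let $\rho_K^*$ be the supremum of $Q/B$ over all laws of $L$ and all priors.

**COROLLARY 1:** As $K\to\infty$:

(i) $\rho^*_K\sim K/4$.

(ii) If a sequence of laws and priors has $Q/B\sim K/4$, then $Q\to1/2$.

(iii) Subject to $Q=1$, the supremum of $Q/B$ is asymptotic to $\sqrt{K/\pi}$.

*Proof:* If $1-Q\ge K^{-1/4}$, Theorem 2 gives $Q/B\le(1+o(1))KQ(1-Q)$. Otherwise $B\ge b_K(K^{-1/4})\sim K^{-3/4}$, so $Q/B=o(K)$. Together with Eq. (3) at $\epsilon=1/2$, this proves (i) and (ii). Part (iii) is the case $\epsilon=0$ of Theorem 2. ■

## 4. CHOOSING THE NUMBER OF CLUSTERS

### 4.1. The Procedure

The procedure in Sections 5 and 6 of ref. 5 considers the candidates $K=2,\dots,K_2$. For each one it draws a fixed number $N\ge2$ of bootstrap matrices, with $n\times K$ entries sampled with replacement from the observed distances. It then forms the scores $S_{K,b}=\log(\mathrm{APW}/\mathrm{APW}_b)$, $b\le N$, and their mean $\bar S_K$. The prior is tuned by maximizing the total score $\sum_K\bar S_K$.

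The procedure selects the smallest $K$ whose mean score is not significantly below the largest in a one-sided $t$-test. This is returned as $\hat K$ if the 2.5% quantile of its scores is positive. Otherwise $\hat K=1$.

### 4.2. A Normal Mixture That Attains Both Ceilings

In $\mathbb R^p$, consider

$$\tfrac12\,\mathcal N(0,\Sigma)+\tfrac12\,\mathcal N(\Delta e_1,I),\qquad\Sigma=\operatorname{diag}(\sqrt p,1,\dots,1).\tag{5}$$

Draw $n$ IID points and, for each $K$, take any globally optimal $K$-means clustering, with Euclidean distances to its centers. All limits in Sections 4.2 and 4.3 are as $p\to\infty$, along arbitrary sequences $n\ge p$ and $\Delta\ge p$.

**PROPOSITION 1:** For every fixed prior and every fixed $K\ge2$, in probability,

$$Q\to\frac K{2(K-1)},\qquad B\to\bar B(K,1/2).$$

*Remark:* The limit of $Q$ is 1 for $K=2$ and at most $3/4$ otherwise. So the uncalibrated criterion finds the correct number of clusters.

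*Proof:* The elongated component receives $K-1$ of the centers, and its points are almost equidistant from them. The details are in Appendix B. ■

Write $\rho_K$ for the limit of $Q/B$. Its first values are as follows.

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\rho_K$ | $\frac43$ | $\frac{36}{31}$ | $\frac{64}{53}$ | $\frac{1200}{899}$ | $\frac{768}{509}$ | $\frac{31360}{18299}$ |

The correct clustering attains the ceiling of Theorem 1, and yet $\rho_5>\rho_2$. For $K\ge8$, Eq. (2) gives $\bar B(K,1/2)<3/8$, so $\rho_K>4/3$. Also, Eq. (2) and Corollary 1 give $\rho_K\sim\rho_K^*\sim K/4$.

### 4.3. Prior Selection

One might hope that tuning the prior would repair the choice of $K$. The bounds of Section 3 rule this out, because they hold for all priors at once.

**THEOREM 3:** Fix $K_2$ and a prior $F_0$. On data from Eq. (5), run the procedure with a prior $\hat F$, possibly depending on the data and the bootstrap matrices, that satisfies

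$$\sum_{K=2}^{K_2}\bar S_K(\hat F)\ge\sum_{K=2}^{K_2}\bar S_K(F_0).\tag{6}$$

Then the following hold with probability tending to one.

(i) If $\hat F=F_0$ and $K_2\ge5$, then $\hat K\ge5$.

(ii) If $K_2\ge7$, then $\hat K\ge3$.

(iii) If $\gamma\in(0,1)$ and $K_2$ exceeds a constant depending only on $\gamma$, then $\hat K\ge(1-\gamma)K_2$.

*Remark:* Eq. (6) holds when the total score is maximized over any family containing $F_0$, such as the shifted exponential family of ref. 5. The sequences $n$ and $\Delta$ are arbitrary. So, in cases (i) and (ii), there is a fixed dimension $p$ in which the error probability exceeds $0.99$ for all $n\ge p$ and $\Delta\ge p$. In particular, the procedure is inconsistent.

*Proof:* We first remove the bootstrap error. For $x\in\mathbb R^K$, let $A_x$ be the set of rows $\ell$ whose first smallest entry is also a smallest entry of $\ell+x$. Then $\mathrm{PW}(\ell)=P(\ell\in A_{(\xi_1,\dots,\xi_K)})$.

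Each $A_x$ is a union of $K$ polyhedra with at most $2K$ faces each, so these sets form a Vapnik–Chervonenkis class. Empirical frequencies converge uniformly over such a class, at a rate that does not depend on the distribution [11]. Given the data, the bootstrap rows are IID, so $\sup_F|\mathrm{APW}_b-B|\to0$ in probability. Both quantities are at least $1/K$. Writing $S_K$ for the score in Eq. (1), we get

$$\max_{K,b}\,\sup_F|S_{K,b}(F)-S_K(F)|\to0\quad\text{in probability}.$$

In particular, the standard errors in the $t$-tests tend to zero. So the selected $K$ has $S_K(\hat F)$ within $o_P(1)$ of the largest score. It passes the quantile test whenever that largest score is bounded below by a positive constant.

Part (i) now follows from Proposition 1, since $\rho_5>\max(\rho_2,\rho_3,\rho_4)>1$.

For (ii), Eq. (6) and Proposition 1 give

$$\sum_{K=2}^{K_2}S_K(\hat F)\ge\sum_{K=2}^{K_2}\log\rho_K-o_P(1).\tag{7}$$

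We have $\rho_2\cdots\rho_7>6.4>(4/3)^6$, and $\rho_K>4/3$ for $K\ge8$. So the average score, and hence the largest, exceeds $\log(4/3)$ by a fixed margin. By Theorem 1, $S_2(\hat F)\le\log(4/3)$ whatever $\hat F$ is. Thus $K=2$ is not selected.

For (iii), rewrite Eq. (7) as

$$\sum_{K=2}^{K_2}\{\log\rho_K^*-S_K(\hat F)\}\le\sum_{K=2}^{K_2}\log(\rho_K^*/\rho_K)+o_P(1).$$

Every term on the left is nonnegative. Since $\rho_K\sim\rho^*_K$, the sum on the right is below $\gamma^2K_2/32$ for large $K_2$. Hence, with probability tending to one, some $K\ge(1-\gamma/4)K_2$ has $S_K(\hat F)\ge\log\rho^*_K-\gamma/4$. By Corollary 1, the largest score is then at least

$$\log(K_2/4)+\log(1-\gamma/4)-\gamma/4-o(1),$$

where $o(1)$ refers to $K_2\to\infty$. Every $K<(1-\gamma)K_2$ scores at most $\log(K_2/4)+\log(1-\gamma)+o(1)$. The two bounds differ by at least $\gamma/2-o(1)$, which proves (iii). ■

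### 4.4. An Example in One Dimension

High dimension was used to reach the ceilings. For a fixed prior, the population score already fails on the line, in the small-variance limit of Theorem 3 of ref. 5.

**PROPOSITION 2:** Let $\alpha=1/200$, and take population-optimal $K$-means clusterings of $(1-\alpha)\mathcal N(0,\alpha^2\sigma^2)+\alpha\,\mathcal N(1,\sigma^2)$. For every fixed prior,

$$\liminf_{\sigma\to0}\,(S_3-S_2)>0.03.$$

*Proof:* Splitting the light component costs little stability but lowers the baseline by a fixed amount. The details are in Appendix C. ■

## 5. CONCLUSIONS

We have found the smallest possible baseline at each level of stability, exactly for two clusters and asymptotically for many. The two cases explain the failure of the calibrated score. A correct pair of clusters can earn at most $\log(4/3)$, while a clustering that leaves half of the points unstable can earn nearly $\log(K/4)$. So the theorems of ref. 5 for $Q$, which our results do not contradict, cannot be carried over to $S$.

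Theorem 3 covers fixed priors and priors tuned by total score. It does not exclude a prior chosen from the data by some other principle. We have also not determined $\rho_K^*$ for fixed $K\ge3$, or the analog of $b_K(\epsilon)$ near $\epsilon=0$ when only shifted exponential priors are allowed.

## APPENDIX A. PROOF OF THEOREM 2

Since $\mathrm{PW}$ is symmetric, assume $L_1\le\dots\le L_K$. Let $M=\min_kL^*_k$, let $\xi\sim F$ be independent of everything else, and define

$$G(y)=\sum_{k=1}^KE\,F(y-L_k),\qquad H(y)=P(M+\xi\le y),\qquad\tau(y)=\sum_{k=2}^KF(y-L_k).$$

Thus $G(y)/K$ is the probability that a perturbed baseline entry is at most $y$. The function $H$ is continuous, and $\tau(y)$ is random and nondecreasing in $y$.

### A.1. Two Lemmas

**LEMMA 2:** $B\ge\int(1-G(y)/K)^{K-1}\,dH(y)$.

*Proof:* Generate $L^*$ by applying the pooled quantile function to IID uniforms. Condition on the index and the value of the smallest uniform. The other uniforms are then independent and stochastically larger than before. So the other $K-1$ perturbed entries all exceed $y$ with conditional probability at least $(1-G(y)/K)^{K-1}$. Take $y=M+\xi$ and average. ■

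**LEMMA 3:** Suppose $Q\ge1-\epsilon$. Fix $y$ with $h=H(y)\in(0,1/4]$ and put $\delta=\sqrt h$. There are numbers $c,r\ge0$ such that

$$c+r\le\frac h{1-\delta},\tag{8}$$

$$G(y)\le E\min\{Kc,\tau(y)\}+3\delta,\tag{9}$$

$$E\big(1-e^{-\tau(y)}\big)\le\frac{\epsilon+r}{1-\delta}.\tag{10}$$

*Proof:* Put $X_k=F(y-L_k)$, $\nu(x)=\sum_kP(X_k>x)$ and $\omega=\nu/(1+\nu)$. Both $\nu$ and $\omega$ are nonincreasing. Since $h=E\max_kF(y-L^*_k)$,

$$h=\int_0^1\big\{1-(1-\nu(x)/K)^K\big\}dx\ge\int_0^1(1-e^{-\nu(x)})\,dx\ge\int_0^1\omega(x)\,dx.\tag{11}$$

Define

$$c=\inf\{x\ge0:\nu(x)\le1/\delta\},\qquad r=\int_\delta^1\nu(x)\,dx=\sum_kE(X_k-\delta)_+.$$

For $x<c$ we have $\omega(x)\ge1-\delta$. So Eq. (11) gives $c\le h/(1-\delta)\le\delta$. For $x\ge\delta$, Eq. (11) and monotonicity give $\omega(x)\le h/x\le\delta$, so $\omega(x)\ge(1-\delta)\nu(x)$. Integrating $\omega$ over $(0,c)$ and $(\delta,1)$ proves Eq. (8).

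For $x>c$ we have $\nu(x)\le(1+1/\delta)\omega(x)$, so $\int_c^1\nu\le\delta+\delta^2$. Therefore

$$G(y)=\sum_kE\min(X_k,c)+\int_c^1\nu\le c+E\min\{Kc,\tau(y)\}+\delta+\delta^2,$$

which gives Eq. (9).

Finally, a row loses its assignment if its first perturbed entry exceeds $y$ and some other one does not. Hence

$$\epsilon\ge E(1-X_1)\Big\{1-\prod_{k\ge2}(1-X_k)\Big\}\ge E(1-X_1)(1-e^{-\tau(y)}).$$

Substituting $1-X_1\ge1-\delta-(X_1-\delta)_+$ gives Eq. (10). ■

### A.2. The Lower Bound

Take any sequence of laws and priors with $K\to\infty$ and $Q\ge1-\epsilon$, where $\epsilon$ may depend on $K$. We show that $B\ge(1-o(1))\beta_K(\epsilon)$. By passing to subsequences we may assume $\epsilon\to\epsilon_0$. Fix $T>0$.

*Case 1: $\epsilon_0=0$.* Define

$$\Gamma(h)=\max_{c,r\ge0,\ c+r\le h}Kc(\epsilon+r)=\begin{cases}K\epsilon h,&h\le\epsilon,\\ K(h+\epsilon)^2/4,&h\ge\epsilon.\end{cases}$$

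This function is convex, vanishes at zero, and satisfies $\Gamma(\lambda h)\le\lambda^2\Gamma(h)$ for $\lambda\ge1$. By Eq. (4), $\int_0^\infty e^{-\Gamma}=\beta_K(\epsilon)$. Let $h_T$ solve $\Gamma(h_T)=T$. Since $\Gamma(h)\ge Kh^2/4$, we have $h_T\to0$.

For $u,\tau\ge0$ we have $\min(u,\tau)\le(1+u)(1-e^{-\tau})$. So Lemma 3 gives, uniformly over $y$ with $0<h=H(y)\le h_T$,

$$G(y)\le(Kc+1)\frac{\epsilon+r}{1-\delta}+3\delta\le\frac{\Gamma(h)}{(1-\delta)^3}+o(1)=\Gamma(h)+o(1).$$

Since $H(M+\xi)$ is uniform on $(0,1)$, Lemma 2 yields $B\ge(1-o(1))\int_0^{h_T}e^{-\Gamma}$.

By convexity, $\Gamma(h_T+h)\ge T+\Gamma(h)$. So the last integral is at least $(1-e^{-T})\beta_K(\epsilon)$. Now let $T\to\infty$.

*Case 2: $\epsilon_0>0$.* Here $\beta_K(\epsilon)\sim1/(K\epsilon_0)$. Let $y^*$ be the largest solution of $H(y)=T/K$, and put $A(u)=E\min\{u,\tau(y^*)\}$.

If $0<h=H(y)\le T/K$, then $\tau(y)\le\tau(y^*)$, and Eq. (8) gives $Kc\le Kh+o(1)$. As $A$ is 1-Lipschitz, Eq. (9) gives $G(y)\le A(Kh)+o(1)$ uniformly. By Lemma 2,

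$$KB\ge(1-o(1))\int_0^Te^{-A(u)}du.$$

Let $U$ be standard exponential. Using $\epsilon_0\le1$ and Eq. (10) at $y^*$,

$$E\,A(U/\epsilon_0)=\frac{E(1-e^{-\epsilon_0\tau(y^*)})}{\epsilon_0}\le\frac{E(1-e^{-\tau(y^*)})}{\epsilon_0}\le1+o(1).$$

Since $e^x\ge1+x$ and $A\ge0$,

$$\begin{aligned}\epsilon_0\int_0^Te^{-A(u)}du&=E\big[e^{U-A(U/\epsilon_0)};\,U\le\epsilon_0T\big]\\&\ge E[1+U;\,U\le\epsilon_0T]-E\,A(U/\epsilon_0)\\&\ge1-(2+\epsilon_0T)e^{-\epsilon_0T}-o(1).\end{aligned}$$

Letting $T\to\infty$ completes the lower bound.

### A.3. The Matching Construction

Put $z_K=\epsilon\sqrt K$. If $z_K\to\infty$, Eq. (3) gives $b_K(\epsilon)\le(1+o(1))\beta_K(\epsilon)$. By passing to subsequences, it remains to treat $z_K\to z<\infty$. Set

$$\kappa=K^{-1/2},\qquad\eta=1/\log K,\qquad J=\lceil\log^2K\rceil,\qquad R=4^{J+1}.$$

Let $\xi$ have mass $\eta\kappa$ spread uniformly on each interval $[4^j,4^j+1]$, $1\le j\le J$. Spread the remaining mass uniformly on $[R,R+1]$.

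Put $t_j=\max(z_K,j\eta)$ for $j\ge0$, and $w_j=t_j-t_{j-1}$. Put $m_1=0$ and $m_j=2\cdot4^{j-1}$ for $j\ge2$. The row $L$ equals

- $(0,\dots,0)$ with probability $t_0\kappa=\epsilon$ (type 0);
- $(m_j-R,m_j,\dots,m_j)$ with probability $w_j\kappa$, for $1\le j\le J$ (type $j$);
- $(R,2R,\dots,2R)$ otherwise.

The range of $\xi$ is shorter than $R$. So all rows except those of type 0 have stability one, and $Q\ge1-\epsilon$.

Let $g_j=(j-1)\eta\,t_{j-1}$. We claim that

$$G(m_j)\ge(1-1/K)\,g_j,\qquad1\le j\le J+1.\tag{12}$$

This is trivial for $j=1$. For $j\ge2$, the types $0,\dots,j-1$ have total probability $t_{j-1}\kappa$. Each such row has at least $K-1$ entries that are at most $4^{j-1}/2$. With probability $(j-1)\eta\kappa$ we have $\xi\le4^{j-1}+1$, and then such an entry is at most $m_j$ after perturbation. This proves Eq. (12).

We bound $B$ according to whether the baseline row has a negative entry. The expected number of its entries equal to $m_j-R$ is $w_j\kappa$. After perturbation such an entry is at least $m_j$, except with probability $J\eta\kappa$. By Eq. (12), rows with a negative entry contribute at most

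$$\kappa\sum_{j\le J}w_j\big\{J\eta\kappa+(1-G(m_j)/K)^{K-1}\big\}\le\kappa\sum_{j\le J}w_je^{-(1-o(1))g_j}+o(\kappa).$$

Next, the pooled mass at zero is at least $\eta\kappa/2$. So, except with probability $\exp(-\eta K^{1/4}/2)=o(\kappa)$, a zero occurs among the first $K'=\lceil K^{3/4}\rceil$ baseline entries. If no entry is negative, the first such zero is a smallest entry. To stay smallest it must beat the last $K-K'$ entries, which are independent of the first $K'$. Since $4^j\ge m_j$ and $R\ge m_{J+1}$, these rows contribute at most

$$E(1-G(\xi)/K)^{K-K'}\le\eta\kappa\sum_{j\le J}e^{-(1-o(1))g_j}+e^{-(1-o(1))g_{J+1}}.$$

The last term is $o(\kappa)$, because $g_{J+1}\ge\log^2K$.

Adding the contributions gives a Riemann sum in $a=(j-1)\eta$, with terms dominated by a multiple of $\eta e^{-a^2/2}$:

$$\sqrt K\,B\le\sum_{j\le J}(w_j+\eta)e^{-(1-o(1))g_j}+o(1)\to\int_0^ze^{-za}da+2\int_z^\infty e^{-a^2}da.$$

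By Eq. (4), this is also the limit of $\sqrt K\beta_K(\epsilon)$, and it is positive. ■

## APPENDIX B. PROOF OF PROPOSITION 1

Let $Z$ be standard normal and $W_j=\min_{z\in\mathbb R^j}E\min_i(Z-z_i)^2$, with $W_0=\infty$. These minima are attained and strictly decreasing in $j$, and $W_1=1$, see ref. 12.

Put $s=p^{1/4}$. Write a data point as $X=(U,V)$, where $U$ is its first coordinate, and let $E_n$ denote the sample mean. The largest singular value of an $n\times p$ standard normal matrix exceeds $\sqrt n+\sqrt p+t$ with probability at most $e^{-t^2/2}$ [13]. Since $n\ge p$, the largest eigenvalue $\lambda$ of $E_nVV^{\mathsf T}$ is $O_P(1)$.

For the optimal centers $c_k=(a_k,v_k)$, put

$$D_k(u)=(u-a_k)^2+\tfrac12\|v_k\|^2\ge\tfrac12\|ue_1-c_k\|^2.$$

From $2xy\le x^2/2+2y^2$ we get

$$\|X-c_k\|^2-\|V\|^2\ge D_k(U)-2\langle V,v_k/\|v_k\|\rangle^2,$$

where the last term is omitted if $v_k=0$. Compare the optimal centers with the choice $\Delta e_1,sz_1e_1,\dots,sz_{K-1}e_1$, where $z$ attains $W_{K-1}$. This gives

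$$E_n\min_kD_k(U)\le s^2\{W_{K-1}/2+o_P(1)\}+2K\lambda=s^2\{W_{K-1}/2+o_P(1)\}.\tag{13}$$

A fraction $1/2-o_P(1)$ of the points have $|U-\Delta|\le s$. If no center were within $4s$ of $\Delta e_1$, these points would contribute at least $(9/4-o_P(1))s^2$, contradicting Eq. (13).

Next, suppose that at most $K-2$ centers are within $rs$ of the origin. Then there is a $z\in[-r,r]^{K-2}$ such that each point of the first component, with $U=sZ$, has $\min_kD_k(U)\ge s^2f_{r,z}(Z)$, where

$$f_{r,z}(Z)=\min\big\{\tfrac12(r-|Z|)_+^2,\ (Z-z_1)^2,\dots,(Z-z_{K-2})^2\big\}.$$

By compactness of $[-\infty,\infty]^{K-2}$ and Fatou's lemma, $\liminf_{r\to\infty}\inf_zEf_{r,z}(Z)\ge W_{K-2}$. So we can fix $r$ with $\inf_zEf_{r,z}(Z)>W_{K-1}$. The functions $f_{r,z}$ are bounded and uniformly Lipschitz in $z$, so the law of large numbers holds uniformly in $z$. This again contradicts Eq. (13).

Thus, with probability tending to one, $K-1$ centers are within $rs$ of the origin and the remaining one is within $4s$ of $\Delta e_1$.

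All but an $o_P(1)$ fraction of the points are at distance $(1+o(1))\sqrt p$ from their component mean, and $s=o(\sqrt p)$. For these points, every distance is either near, $(1+o(1))\sqrt p$, or far, $(1+o(1))\Delta$. The prior is fixed and atomless, and $\Delta/\sqrt p\to\infty$. So a row with $j\ge1$ near entries has stability tending to $1/j$, and a row with none has stability tending to $1/K$.

Points of the first component have $K-1$ near entries, and points of the second have one. Hence $Q\to\frac1{2(K-1)}+\frac12$. The pooled fraction of near entries tends to $1/2$, so $B\to\bar B(K,1/2)$. ■

## APPENDIX C. PROOF OF PROPOSITION 2

Let $K\in\{2,3\}$. Along any sequence $\sigma\to0$, pass to a subsequence on which $c_k/(\alpha\sigma)$ and $(c_k-1)/\sigma$ converge in $[-\infty,\infty]$ for every center $c_k$. Suppose $i$ centers have a finite first limit and $j$ have a finite second limit, so that $i+j\le K$.

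By Fatou's lemma, the optimal cost divided by $\sigma^2$ is asymptotically at least $(1-\alpha)\alpha^2W_i+\alpha W_j$. It is also at most $(1-\alpha)\alpha^2W_1+\alpha W_{K-1}$. Since $\alpha>(1-\alpha)\alpha^2$, this forces $(i,j)=(1,K-1)$. It also forces the finite first limit to be zero, the only point attaining $W_1$.

So a point of the heavy component is at distance $\alpha\sigma(|Z|+o(1))$ from one center and $1+o(1)$ from the others. With subscripts denoting $K$, this gives $Q_3\ge1-\alpha-o(1)$.

With probability at least $1-K\alpha$, all entries of a baseline row come from the heavy component. Given this, the number of small entries is $\mathrm{Bin}(K,1/K)$. The mean stability tends to $1/K$ if there are none, and to 1 if there is one. If there are two, it tends to $v=E\,\mathrm{PW}(\log|Z|,\log|Z'|)\in[1/2,1]$, where $Z'$ is an independent copy of $Z$. Therefore

$$B_2\ge(1-2\alpha)\Big(\frac18+\frac12+\frac v4\Big)-o(1),\qquad B_3\le3\alpha+\frac8{81}+\frac49+\frac{2v}9+\frac1{27}+o(1).$$

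The ratio of these two bounds is monotone in $v$ and is below $0.96$ at both endpoints. Since $Q_2\le1$, we get $\liminf(S_3-S_2)\ge\log(0.995/0.96)>0.03$. ■
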